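# A Coupon-Collector Proof for Linear Bandits with Persistent Candidate Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistent Candidate LinUCB (PC-LinUCB) chooses among $K$ actions while scoring only $k$ retained actions and $q$ random challengers per round. Tong et al. (2026) proved that, at fixed confidence, this restriction adds only $\mathcal O((K-k)\log(K-k)/q)$ to the usual problem-independent and problem-dependent regret bounds. Their proof constructs a supermartingale and checks its drift through hypergeometric estimates and a case analysis. We prove both bounds, with the same hypotheses and constants, by a shorter argument. We store the inactive actions in $K-k$ fixed slots and bring in challengers one at a time by compare-and-swap. The score held in a slot then never increases, and the additive term follows from the coupon-collector union bound over slots.

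## 1 Introduction

Optimistic algorithms for linear bandits play the action with the largest upper confidence bound (Dani et al., 2008; Li et al., 2010; Abbasi-Yadkori et al., 2011). Finding it directly takes $K$ score evaluations per round. One way to avoid such a search is to remember good options and compare them with a few random ones. This principle appears in randomized scheduling (Tassiulas, 1998) and in load balancing with memory (Mitzenmacher et al., 2002).

PC-LinUCB (Tong et al., 2026) is a linear-bandit algorithm of this kind, with scores clipped so that they never increase. Its authors observe that the standard regret analysis covers every round in which some candidate scores at least the optimal mean. The difficulty is to count the remaining rounds, which they call *empty-candidate rounds*.

There are two obstacles to a direct count. First, the optimal action can be found and evicted many times, so it is not enough to wait for its first appearance. Second, whether a round is empty depends on its challengers, so the challengers of empty rounds need not be uniformly distributed. Tong et al. handle both with an exponentially weighted potential. Theirs is the only earlier proof we know of.

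We remove both obstacles by describing the same algorithm differently. This note makes two contributions.

- We follow the *slots* in which inactive actions are stored. An evicted action takes the slot of a challenger that scored at least as high, so an eviction never raises the score in a slot.
- We draw challengers one at a time and count the draws made while every active score is below the optimal mean. This condition is settled before the draw, so the counted draws are uniform and the coupon-collector bound applies.

The algorithm, the theorems, and the reduction to counting empty-candidate rounds are due to Tong et al. Our tools are classical: one-pass selection of the $k$ largest items, the coupon-collector union bound (see Doerr, 2018, Section 9), and the optional-skipping idea of Doob (1936). We prove what we need of each. The only results used without proof are two standard least-squares facts, stated in Section 2.2.

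## 2 Problem Formulation and Algorithm

### 2.1 Problem Setting

Actions $i\in[K]$ have known, fixed features $x_i\in\mathbb R^d$ and means $\mu_i=\langle x_i,\theta^\star\rangle$, where $\theta^\star$ is unknown. Throughout, $\|x_i\|_2\le L$, $\|\theta^\star\|_2\le S$, and $\mu_i\in[-1,1]$. Playing $I_t$ in round $t$ returns $Y_t=\mu_{I_t}+\eta_t$, with $\eta_t$ conditionally $R$-sub-Gaussian given the past and $I_t$. Fix an optimal action $i^\star$ and write

$$
\mu^\star=\mu_{i^\star},\qquad \Delta_i=\mu^\star-\mu_i\in[0,2],\qquad R_T=\sum_{t=1}^T\Delta_{I_t}.
$$

### 2.2 Confidence Sets and Optimistic Scores

Given $\lambda>0$, a horizon $T$, and $\delta\in(0,1)$, put

$$
V_t=\lambda I_d+\sum_{s=1}^t x_{I_s}x_{I_s}^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{s=1}^t x_{I_s}Y_s,
$$

$$
\Gamma=d\log\Big(1+\frac{TL^2}{\lambda d}\Big),\qquad
\beta=R\sqrt{\Gamma+2\log(1/\delta)}+\sqrt\lambda\,S.
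$$

With $\|z\|_M=\sqrt{z^\top Mz}$, the upper confidence bound of action $i$ is

$$
U_t(i)=\langle x_i,\widehat\theta_t\rangle+\beta\|x_i\|_{V_t^{-1}}.
$$

The following two facts from Abbasi-Yadkori et al. (2011) hold for every action-selection rule.

**Confidence bound** (their Theorem 2 and Lemma 10). Let $\mathcal E_\delta$ be the event that $\|\widehat\theta_t-\theta^\star\|_{V_t}\le\beta$ for all $0\le t\le T$. Then $\mathbb P(\mathcal E_\delta)\ge1-\delta$. On this event, Cauchy–Schwarz gives

$$
\mu_i\le U_t(i)\le\mu_i+2\beta\|x_i\|_{V_t^{-1}}
\qquad(i\in[K],\ 0\le t\le T). \tag{1}
$$

**Elliptical potential** (their Lemmas 10 and 11). Every sequence of played actions satisfies

$$
\sum_{t=1}^T\min\big\{1,\|x_{I_t}\|^2_{V_{t-1}^{-1}}\big\}\le2\Gamma. \tag{2}
$$

### 2.3 Persistent Candidate LinUCB

Each action carries a stored value $\widetilde U(i)$, which we call its *score*.

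**Algorithm 1 (PC-LinUCB; Tong et al., 2026).** Start with $\widetilde U(i)=U_0(i)$ for all $i$ and an arbitrary active set $\mathcal A_0$ of size $k$. In round $t=1,\dots,T$:

1. Draw a uniform $q$-subset $\mathcal R_t$ of the inactive set $[K]\setminus\mathcal A_{t-1}$. The candidates are $\mathcal D_t=\mathcal A_{t-1}\cup\mathcal R_t$.
2. *Refresh* each candidate $i$ by setting $\widetilde U(i)\gets\min\{\widetilde U(i),U_{t-1}(i)\}$.
3. Play a candidate $I_t$ of highest score and observe $Y_t$.
4. Keep $k$ candidates of highest score as $\mathcal A_t$.

Ties may be broken arbitrarily.

## 3 Regret Analysis

### 3.1 Main Results

The following are Theorems 1 and 2 of Tong et al. (2026). For the second, suppose some gap is positive and let $\Delta_{\min}$ be the smallest positive gap.

**Theorem 1 (Problem-independent regret).** *Let $T\ge2$, $\delta,\delta'\in(0,1)$, $1\le k<K$, and $1\le q\le K-k$. With probability at least $1-\delta-\delta'$, the regret of Algorithm 1 obeys*

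$$
R_T\le2\max\{\beta,1\}\sqrt{2Td\log\Big(1+\frac{TL^2}{\lambda d}\Big)}
+2\left\lceil\frac{K-k}{q}\log\frac{K-k}{\delta'}\right\rceil.
$$

**Theorem 2 (Problem-dependent regret).** *For the same parameters, with probability at least $1-\delta-\delta'$,*

$$
R_T\le\frac{8\max\{\beta^2,1\}\,d}{\Delta_{\min}}\log\Big(1+\frac{TL^2}{\lambda d}\Big)
+2\left\lceil\frac{K-k}{q}\log\frac{K-k}{\delta'}\right\rceil.
$$

### 3.2 Proof Sketch

Appendix A contains the complete proof. Write $N=K-k$.

**Alive actions.** Following Tong et al., an action is *alive* while its score is at least $\mu^\star$. A round is *empty* if no candidate is alive after the refresh, and $N_T^{\mathrm{empty}}$ is the number of empty rounds. The usual optimism argument handles the other rounds.

**Slots.** Keep the inactive actions in $N$ slots. A *probe* picks a uniform slot, refreshes its occupant, and swaps it with the worst active action if the occupant scores higher. The slot keeps the lower of the two scores. Hence a slot probed while no active action is alive never holds an alive action again.

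**Coupon collecting.** Each empty round supplies at least $q$ such probes. On $\mathcal E_\delta$, it also ends with $i^\star$ alive in some slot. So $n$ empty rounds require one of the $N$ slots to escape $qn$ uniform draws, which has probability at most $Ne^{-qn/N}$.

## 4 Comparison with the Potential Argument

Tong et al. track the number $m_t$ of inactive alive actions and show that $(1-q/N)^{-N_t^{\mathrm{empty}}}m_t$ is a supermartingale. This takes three steps.

1. Their Lemma 5 bounds a hypergeometric miss probability.
2. Their Lemma 6 splits the inactive alive actions according to whether they would survive a refresh, and distinguishes two cases for the active set. It then balances two expectation estimates using a geometric-series inequality.
3. Their Lemma 7 applies a maximal inequality and treats $q=N$ separately.

In our description, $m_t$ is the number of slots holding an alive action. Progress in each slot is permanent, so we can examine one slot at a time and never compute the drift of the total. The only probability we evaluate is $1-1/N$, and one argument covers all $k$ and $q$. It also explains the discovery term: collecting $N$ coupons at a rate of $q$ per round takes about $(N/q)\log N$ rounds.

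## 5 Limitations

We simplify the proof but do not improve the regret bounds. Our intermediate tail estimate $N(1-1/N)^{qn}$ is weaker, for $q>1$, than the estimate $N(1-q/N)^n$ of Tong et al. Both are relaxed to $Ne^{-qn/N}$ before use, so the theorems are unaffected. Their separate lower bound for uniform challenger sampling is not revisited here.

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*.

V. Dani, T. P. Hayes, and S. M. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.

B. Doerr (2018). Probabilistic tools for the analysis of randomized optimization heuristics. arXiv:1801.06733.

J. L. Doob (1936). Note on probability. *Annals of Mathematics*, 37:363–367.

L. Li, W. Chu, J. Langford, and R. E. Schapire (2010). A contextual-bandit approach to personalized news article recommendation. *WWW*.

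M. Mitzenmacher, B. Prabhakar, and D. Shah (2002). Load balancing with memory. *FOCS*.

L. Tassiulas (1998). Linear complexity algorithms for maximum throughput in radio networks and input queued switches. *IEEE INFOCOM*.

B. Tong, D. Korovaitceva, M. Sheshukova, S. Samsonov, and J. Komiyama (2026). Accelerating linear bandits with persistent candidate sets. arXiv:2610.13407.

## Appendix A: Proofs of the Regret Upper Bounds

Recall that $N=K-k$, that *alive* means having score at least $\mu^\star$, and that a round is *empty* if none of its refreshed candidates is alive. On $\mathcal E_\delta$, the action $i^\star$ is always alive, because its score is a minimum of values $U_s(i^\star)\ge\mu^\star$.

The first lemma is the standard optimism step.

**Lemma 3 (Nonempty rounds).** *Let $G=8\max\{\beta^2,1\}\Gamma$. On $\mathcal E_\delta$,*

$$
\sum_{t\text{ nonempty}}\Delta_{I_t}^2\le G.
$$

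*Proof.* In a nonempty round, the highest-scoring candidate $I_t$ is alive after its refresh. By (1),

$$
\mu^\star\le\widetilde U(I_t)\le U_{t-1}(I_t)\le\mu_{I_t}+2\beta\|x_{I_t}\|_{V_{t-1}^{-1}}.
$$

Since also $\Delta_{I_t}\le2$, we get

$$
\Delta_{I_t}^2\le4\max\{\beta^2,1\}\min\big\{1,\|x_{I_t}\|^2_{V_{t-1}^{-1}}\big\}.
$$

Sum over the nonempty rounds and apply (2). ∎

To count the empty rounds, we implement Steps 1, 2, and 4 of Algorithm 1 as follows. The inactive actions are stored, one per slot, in $N$ slots that persist across rounds. Each round first refreshes the active actions. It then repeats the following operation until $q$ distinct slots have been picked in that round.

> **Probe.** Pick one of the $N$ slots uniformly, independently of everything so far, and refresh its occupant. If the occupant now scores higher than the lowest-scoring active action, swap the two.

The *score of a slot* is the score of its occupant. If $a$ is the lowest active score just before a probe, then

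$$
\text{new score of the probed slot}=\min\{\text{refreshed score of its old occupant},\ a\}. \tag{3}
$$

**Lemma 4 (Sequential form).** *The probes implement Algorithm 1, and the score of each slot is non-increasing throughout the run.*

*Proof.* By symmetry, the slots picked in round $t$ form a uniform $q$-subset. Their occupants at the start of the round therefore form a uniform challenger set $\mathcal R_t$. Exactly the actions in $\mathcal D_t$ are refreshed, and a second refresh within a round has no effect.

Probes never decrease $a$. By (3), every probed slot therefore ends the round with a score at most the final value of $a$, so the active set consists of $k$ highest-scoring candidates. If the tie-breaking rule prefers another such set, exchange candidates of equal score to obtain it. This changes no slot's score.

Thus a slot's score changes only through (3), which cannot increase it. ∎

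**Lemma 5 (Number of empty rounds).** *For every integer $n\ge1$,*

$$
\mathbb P\big(\mathcal E_\delta\cap\{N_T^{\mathrm{empty}}\ge n\}\big)\le N(1-1/N)^{qn}\le Ne^{-qn/N}.
$$

*Proof.* Call a probe *blind* if no active action is alive just before it. By (3), a blind probe leaves its slot with a score below $\mu^\star$. By Lemma 4, that slot never again holds an alive action.

Suppose that $\mathcal E_\delta$ holds and that there are at least $n$ empty rounds. At every probe, the active set consists of refreshed candidates of the current round, so all probes of an empty round are blind. Hence at least $qn$ blind probes have been made by the end of the $n$th empty round. At that moment $i^\star$ is alive and no active action is, so $i^\star$ occupies a slot. This slot must have been missed by the first $qn$ blind probes.

Now fix a slot $j$, without conditioning on $\mathcal E_\delta$. Let $M_r(j)$ be the event that at least $r$ blind probes occur and the first $r$ of them miss $j$. Whether a probe occurs, and whether it is blind, are both determined before its slot is picked. So the $r$th blind probe, if there is one, misses $j$ with conditional probability $1-1/N$ given everything before it. Therefore

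$$
\mathbb P(M_r(j))\le(1-1/N)\,\mathbb P(M_{r-1}(j)),
\qquad\text{and so}\qquad
\mathbb P(M_{qn}(j))\le(1-1/N)^{qn}.
$$

We showed that the event in the lemma is contained in $\bigcup_{j=1}^N M_{qn}(j)$. A union bound finishes the proof. ∎

**Proof of Theorems 1 and 2.** Take $n=\lceil(N/q)\log(N/\delta')\rceil\ge1$, so that $Ne^{-qn/N}\le\delta'$. By Lemma 5 and the confidence bound, with probability at least $1-\delta-\delta'$ the event $\mathcal E_\delta$ holds and fewer than $n$ rounds are empty. In that case the empty rounds contribute at most $2n$ to $R_T$.

For the other rounds, Lemma 3 gives

$$
\sum_{t\text{ nonempty}}\Delta_{I_t}\le\sqrt{TG}
\qquad\text{and}\qquad
\sum_{t\text{ nonempty}}\Delta_{I_t}\le\frac{G}{\Delta_{\min}}.
$$

The first bound uses Cauchy–Schwarz, and the second uses $\Delta_i\le\Delta_i^2/\Delta_{\min}$, which holds for every action. Since $\sqrt{TG}=2\max\{\beta,1\}\sqrt{2T\Gamma}$, adding $2n$ yields Theorems 1 and 2 respectively. ∎
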